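# Optimal Frequency Thresholds for Private Text Synthesis from Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

How many users must write about a topic before a differentially private (DP) synthesizer can reproduce it? Suppose that, among $N$ texts, those with $t$ neighbors within embedding distance $r$ should have an output within distance $cr$. In dimension $\Theta(\log N)$, we determine the least feasible $t$, up to constants in the exponent, for the two main designs.

Synthesizers built from Gaussian noisy sums, including Private Evolution and full-batch DP fine-tuning, have threshold $N^{\Theta(1/c^2)}$. The lower bound allows any model and any number of iterations, and it extends to DP-SGD with a polynomially small sampling rate. Protocols built from $R$ rounds of sample-and-threshold have threshold $N^{\Theta(1/(c^2R))}$, up to polylogarithmic factors.

Thus neither iteration alone nor one round of thresholding reaches a polylogarithmic threshold. Their combination does, and $\Theta(\log N/\log\log N)$ rounds are necessary and sufficient.

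**Keywords:** differential privacy, text synthesis, heavy hitters, lower bounds

## 1 Introduction

A private synthetic corpus should reflect whatever many users have written. Bao, Chang, Shahin Shamsabadi, Yu and Xiao [1] make this goal measurable. They call a text *frequent* if enough texts lie near it in an embedding space, and they evaluate a synthesizer by its recall on frequent texts.

Two designs compete for this task. (i) **Noisy sums:** DP fine-tuning [2, 3] and Private Evolution [4] repeatedly sum bounded user contributions and add Gaussian noise. (ii) **Sample-and-threshold:** the Fre-E2T algorithm of [1] hashes embeddings into buckets once, and releases the centroids of buckets whose sampled counts pass a threshold [5]. Their comparison has been empirical, which leaves three questions open.

**(1) Achievable frequency.** Identical texts can be discovered once $O(\log(1/\delta)/\varepsilon)$ users hold them. Can either design approach this for texts that are only similar?

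**(2) The role of iteration.** Fre-E2T avoids iteration to reduce user participation. How much recall does that cost?

**(3) The role of thresholding.** A noisy histogram can also be thresholded. Does sample-and-threshold offer anything that a long enough run of noisy sums does not?

### 1.1 Our Contributions

The following theorem answers all three questions. Section 2 defines its terms.

**Theorem 1 (Optimal frequency thresholds).** *Let $d=\lceil32\ln N\rceil$, $\varepsilon=1$ and $\delta=N^{-2}$. Fix $c\ge50$ and let $N$ be large. The optimal frequency threshold is*

* *$N^{\Theta(1/c^2)}$ for noisy-sum synthesizers, with no limit on the number of iterations;*
* *$N^{\Theta(1/(c^2R))}$, up to polylogarithmic factors, for threshold protocols with $R\le\ln N$ rounds.*

*The constants in the exponents are absolute.*

The proof has three parts.

**(1) New DP algorithm.** We iterate sample-and-threshold over geometrically growing families of overlapping buckets. In any dimension $d$, logarithmically many rounds cover every frequent text at $t=\widetilde O(\sqrt d/\varepsilon)$, while protecting infrequent texts (Theorems 4 and 5).

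**(2) Matching round lower bound.** No choice of bucket shapes, number of buckets or monotone release rule improves the order of the exponent (Theorem 6). The case $R=1$ includes Fre-E2T.

**(3) Lower bound for unlimited noisy sums.** There are datasets in which almost every text has $N^{\Omega(1/c^2)}$ close neighbors, yet almost none is recalled (Theorem 7). This holds even when a trusted curator runs the synthesizer. Consequently, an absolute constant number of thresholding rounds beats any number of noisy sums by a polynomial factor.

## 2 Problem Definition

We identify a text with its embedding. A dataset $X$ is a multiset of at most $N$ vectors in the unit ball of $\mathbb R^d$. A synthesizer outputs at most $N^{10}$ vectors, which may be centroids or embeddings of generated texts.

### 2.1 Privacy and Utility Requirements

A mechanism is $(\varepsilon,\delta)$-DP if $\Pr_X[E]\le e^\varepsilon\Pr_{X'}[E]+\delta$ for every event $E$, whenever $X$ and $X'$ differ by adding or removing a text. As in [1], public coins are independent of the data and belong to the output.

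**Definition 1 (Frequency, recall and protection [1]).** A text is *$(r,t)$-frequent* if at least $t$ texts lie within distance $r$ of it. The *recall* is the fraction of frequent texts that have an output within distance $cr$. A mechanism has *$(r,t,r^*,\delta^*)$-semantic support protection* (SSP) if each text that is not $(r,t)$-frequent has an output within distance $r^*$ with probability at most $\delta^*$.

The *optimal frequency threshold* of a class is the least $t$ with the following property. For every $r\in[1/N,1]$, some member of the class has expected recall at least $1/2$ on every dataset that contains a frequent text.

### 2.2 Two Classes of Synthesizers

**Definition 2 (Noisy-sum synthesizer).** At steps $j=1,\dots,T$, the synthesizer chooses a real function $\varphi_j$, based on its coins and the earlier answers. It receives
$$a_j=\sum_{x\in X}\varphi_j(x)+\mathcal N(0,1),$$
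and has no other access to the texts. It has *budget* $\mu$ if $\sum_j\varphi_j(x)^2\le\mu^2$ for every $x$ and every answer sequence. The number $T$ is arbitrary.

A vector query is a sequence of scalar queries. Thus $T$ iterations of Private Evolution, or of clipped full-batch gradient descent, with noise multiplier $\sigma$ have budget $\sqrt T/\sigma$. For constant $\varepsilon$, Gaussian privacy accounting allows $\mu^2=\Theta(1/\ln(1/\delta))$. This is the budget in Theorem 1.

A *DP-SGD synthesizer* chooses, at each of $T$ steps, a vector function of norm at most one. It receives the sum of that function over a batch, plus $\mathcal N(0,\sigma^2I)$. Each text joins each batch independently with probability $q$. The usual calibration [2] has $Tq^2/\sigma^2=O(1/\ln(1/\delta))$.

**Definition 3 (Threshold protocol).** In each of $R$ rounds, the protocol announces finitely many *buckets* $B\subseteq\mathbb R^d$, based on public coins and earlier releases. Each bucket has a nondecreasing rule $p_B:\mathbb N\to[0,1]$ with $p_B(0)=0$. Buckets are *released* independently, with probabilities $p_B(|X\cap B|)$. A released bucket may carry any payload, and the output is computed from the transcript. We require two properties.

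* *Privacy:* the transcript, including the coins and the released buckets, is $(\varepsilon,\delta)$-DP.
* *Coherence:* two fixed points at distance more than $cr$ share an announced bucket with probability at most $\delta$.

Sample-and-threshold uses the rule $p(n)=\Pr[\mathrm{Bin}(n,q)\ge\tau]$. Coherence is the collision bound behind the probabilistic sensitivity of [1]. One round includes both identifying buckets and computing their centroids, so Fre-E2T has $R=1$.

## 3 Related Work

A curator with unrestricted access can attain a polylogarithmic threshold in logarithmic dimension. This follows from private greedy coverage [6, 8] or from relative-error query release [9]. These methods make long sequences of private selections or tests. Our algorithm borrows the idea of retiring covered users from Gupta et al. [6] and Kaplan, Mansour and Stemmer [7]. What is new is an optimal parallel schedule that identifies regions by sample-and-threshold alone.

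Locality-sensitive hashing has been used for private clustering [10] and for private neighbor counting with error $N^{O(1/c^2)}$ [11]. Our ball-shaped buckets follow Andoni and Indyk [12].

Cheu and Ullman [13] separate the central model from pan-privacy and robust shuffling. Their argument processes each record once, whereas fine-tuning and Private Evolution reuse records. Abbe et al. [14] relate gradient descent to statistical queries when the gradient error exceeds the sampling error. DP noise on a full-batch sum is far smaller than that.

McMillan, Talwar and Zhou [15] analyze Private Evolution under assumptions on its generator. Liu et al. [16] observe that it fails to transfer new corpus knowledge. We know of no earlier recall lower bound of the form in Theorem 1 for either class.

Our lower bounds use the noisy hypercube, as in lower bounds for hashing [17, 18]. They also use discrete Gaussian smoothing [19], previously applied to linear sketches [20], and the generalization property of DP [21].

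## 4 Synthesizing via Iterated Sample-and-Threshold

**Technical challenges.** Capturing a diffuse topic may take $N^{\Theta(1/c^2)}$ buckets per user. A tight topic would make almost all of those buckets heavy, and releasing them all would be too costly for privacy. We do not know in advance which topics are tight.

We therefore increase the number of buckets by a factor $g$ in each round, and retire users once they are covered. A user who survives a round probably had few likely releases in it. That user's next round has at most $g$ times as many.

### 4.1 The Complete Algorithm

Let $N\ge4$, $c\ge50$, $\varepsilon\le1$, $\delta\le1/N$ and $1\le R\le\ln N$. For sufficiently large absolute constants $C_1,C_2,C_3$, chosen in this order, set
$$\ell=8\ln(N/\delta),\qquad k=\lceil C_1\ell\rceil,\qquad b=cr/16,\qquad g=\exp\Big(\frac{4kr^2}{b^2R}\Big),$$
$$\tau=\lceil C_2(\sqrt d+\ell)\rceil,\qquad q=\frac{\varepsilon}{C_3\ell\sqrt g},\qquad n_0=\Big\lceil\frac{\tau}{8q}\Big\rceil.$$

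**Step 1: Projection.** Draw a public Gaussian projection $\Pi:\mathbb R^d\to\mathbb R^k$. Call it *faithful* if it preserves all distances between texts within a factor of two. By the Johnson–Lindenstrauss lemma, it fails to be faithful with probability at most $e^{-\ell}$. Initially, every point of the unit ball is *active*. Repeat Steps 2 and 3 for $j=1,\dots,R$.

**Step 2: Overlapping buckets.** Draw public centers from a Poisson process on the $b$-neighborhood of the projected unit ball. Its intensity is $\ell g^j$ centers per ball of radius $b$. The bucket of a center $u$ consists of the active points $x$ with $\|\Pi x-u\|\le b$.

**Step 3: Heavy hitters and centroids.** Independently for each bucket, sample its texts at rate $q$. If at least $\tau$ are sampled, release the bucket with the mean of all its texts, plus $\mathcal N(0,\sigma^2I_d)$ for $\sigma=4b/(n_0q)$. At the end of the round, all points in released buckets become inactive.

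**Step 4: Post-processing.** Output a maximal subset of the noisy centroids with pairwise distances above $10b$, truncated to $N$ elements if necessary.

The buckets are coherent, because points at distance more than $4b$ can share one only if $\Pi$ more than halves their distance. The expected number of buckets containing a fixed point is at most
$$R\ell g^R\le\ell^2e^{k/2}\le2^\tau e^{-\ell}.\tag{1}$$

## 5 Privacy Analysis

### 5.1 Differential Privacy Guarantees

Fix neighbors $X$ and $X\cup\{x\}$, and a projection that is faithful on the larger dataset. Texts in a common bucket are then within distance $4b$. The transcript determines which points are active. Given the past, the two runs therefore differ only at buckets containing $x$.

**One bucket.** Write $p(n)=\Pr[\mathrm{Bin}(n,q)\ge\tau]$. For $n\le n_0$,
$$p(n)\le(en_0q/\tau)^\tau\le2^{-\tau}.\tag{2}$$
For larger buckets, the privacy cost is proportional to the probability of release.

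**Lemma 2.** *Suppose a bucket contains $x$ and $n\ge n_0$ texts of $X$. Let $P,Q$ be the laws of its outcome in the two runs, in either order. There is an absolute constant $C_0$ such that, for $1\le\alpha\le1/q$,*
$$\mathbb E_P[(dP/dQ)^\alpha]\le1+C_0\alpha^2q^2p(n).$$

*Proof.* The difference $D=p(n+1)-p(n)$ satisfies
$$D=q\Pr[\mathrm{Bin}(n,q)=\tau-1]=\frac{\tau}{n+1}\Pr[\mathrm{Bin}(n+1,q)=\tau].$$
Hence $D\le q(1-p(n))$ and $D\le8q\,p(n+1)$. Since $q\le1/72$, it follows that $D\le2q(1-p(n+1))$ and $D\le9q\,p(n)$.

Adding $x$ moves the mean by at most $4b/n_0=q\sigma$. Let $p'\le2p(n)$ be the release probability under $Q$. The moment in the lemma is at most
$$(1-p')(1+e_1)^{\alpha+1}+p'(1+e_2)^{\alpha+1}e^{\alpha(\alpha+1)q^2/2},$$
where $p'e_2=-(1-p')e_1=\pm D$ and $|e_1|,|e_2|\le9q$. In the Taylor expansion, the terms linear in $e_1,e_2$ cancel. The remainder is $O(\alpha^2qD+\alpha^2q^2p')$. ∎

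**All rounds.** Modify both runs by suppressing every bucket that contains $x$ and fewer than $n_0$ texts of $X$. By (1) and (2), this changes each run by at most $e^{-\ell}$ in total variation.

Let $n_j(u)$ count the texts of $X$ that are active in round $j$ and project within distance $b$ of $u$. If $x$ is active in round $j$, define
$$H_j=\ell g^j\,\mathbb E_u\big[p(n_j(u))\,\mathbf 1\{n_j(u)\ge n_0\}\big],$$
where $u$ is uniform in the ball of radius $b$ around $\Pi x$. Otherwise set $H_j=0$.

**Lemma 3.** *In either modified run, $\sum_jH_j\le2g\ell$ with probability at least $1-e^{-\ell}$.*

*Proof.* The counts $n_j(u)$ never increase, so $H_{j+1}\le gH_j$. Also $H_1\le g\ell$.

Given the past, the number of released buckets containing $x$ is Poisson with mean at least $H_j$. Therefore
$$\mathbf 1\{x\text{ is active after round }j\}\cdot e^{H_1+\dots+H_j}$$
is a nonnegative supermartingale starting at one. Except with probability $e^{-\ell}$, it stays below $e^\ell$. In that case, if $J$ is the last round in which $x$ is active, then $\sum_{j<J}H_j\le\ell$ and $H_J\le g\ell$. ∎

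**Theorem 4 (Overall DP guarantee).** *The transcript of the algorithm is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $L_j$ be the log-likelihood ratio of round $j$ between the modified runs, in either order. The centers have the same law in both runs. A Poisson process with intensity $\lambda$ satisfies $\mathbb E\prod_u(1+f(u))=\exp(\int f\,d\lambda)$, so Lemma 2 gives
$$\mathbb E[e^{\alpha L_j}\mid\text{past}]\le\exp(C_0\alpha^2q^2H_j).$$
Thus $\exp(\alpha\sum_jL_j-C_0\alpha^2q^2\sum_jH_j)$ has mean at most one. Take $\alpha=2\ell/\varepsilon$. Lemma 3 and Markov's inequality give
$$\Pr\Big[\sum_jL_j>\varepsilon\Big]\le e^{-\ell}+\exp(-2\ell+8C_0\ell/C_3^2)\le2e^{-\ell}.$$
Undoing the modification and accounting for the projection raises the additive privacy parameter to at most $7e^{-\ell}\le\delta$. ∎

### 5.2 Recall and Semantic Support Protection

**Theorem 5.** *Let*
$$t=32n_0=O\Big(\frac{(\sqrt d+\ell)\,\ell}{\varepsilon}\Big)\cdot(N/\delta)^{O(1/(c^2R))}.$$
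*With probability at least $1-\delta$, every $(r,t)$-frequent text has an output within distance $cr$. The outputs also satisfy $(cr,\,t/32,\,cr/2,\,\delta)$-SSP.*

*Proof.* Condition on a faithful projection. Since $\sigma\le32b/\tau$, a noise vector has norm above $b$ with probability at most $\exp(-(\tau/32-\sqrt d)^2/2)\le2^{-\tau}$. By (1) and (2), except with probability $2Ne^{-\ell}$, every released bucket has at least $n_0$ texts and noise of norm at most $b$.

Each centroid is then within $5b$ of all texts in its bucket. A text within $cr/2$ of a centroid therefore has $n_0$ texts within $cr/2+5b\le cr$, which proves SSP. Distinct centroids kept in Step 4 have disjoint sets of texts, so no truncation occurs.

For recall, fix a frequent text $z$ and $t$ texts within distance $r$ of it. If one of them ever lies in a released bucket, some output is within $r+15b\le cr$ of $z$.

Suppose that all $t$ are still active in round $R$, and consider a center $u$ with $\|u-\Pi z\|^2\le b^2-4r^2$. Its bucket contains each of these texts $y$ for which $\langle u-\Pi z,\Pi y-\Pi z\rangle\ge0$. So either $u$ or its reflection through $\Pi z$ captures at least $t/2$ of them.

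The centers that capture $t/2$ of these texts thus have total intensity at least
$$\tfrac12\,\ell g^R(1-4r^2/b^2)^{k/2}\ge\ell/2.$$
Each is released with probability at least $1/2$, since $qt/2\ge2\tau$. The probability that none is released is at most $e^{-\ell/4}$. A union bound over $z$ finishes the proof. ∎

## 6 Lower Bounds

Fix a constant $\Gamma\ge1$. In the lower bounds, $N$ is sufficiently large, and implicit constants and the small constant $\kappa>0$ may depend on $\Gamma$. Let $c\ge1$ and set
$$d=\lceil32\ln N\rceil,\qquad r=\frac1{4c},\qquad s_0=\frac1{128c^2}.$$

**Random topics.** Let $U$ be uniform on the cube $\{\pm d^{-1/2}\}^d$. Let $Q_{v,s}$ be the law obtained by flipping each sign of $v$ independently with probability $(1-e^{-s})/2$. A *random topic* consists of $m=2t$ independent texts from $Q_{v,s_0}$, where the center $v$ is drawn from $U$.

Call a text *typical* if at most $s_0d$ of its signs were flipped. We use two facts.

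* **(F1)** A text is atypical with probability at most $e^{-s_0d/6}\le N^{-1/(24c^2)}$, by the Chernoff bound. Typical texts of one topic are within $r$ of each other and of $v$. By Markov's inequality, except with probability $2N^{-1/(24c^2)}$ there are at least $t$ of them, and then all of them are frequent.
* **(F2)** An output $o$ that recalls a typical text satisfies $\|o-v\|\le1/2$. This forces $\langle v,o/\|o\|\rangle\ge\sqrt3/2$. For fixed $o$, Hoeffding's inequality bounds the probability of this by $e^{-3d/8}\le N^{-12}$. An output set independent of $v$ therefore comes this close to $v$ with probability at most $N^{-2}$.

### 6.1 Threshold Protocols

**Theorem 6 (Round lower bound).** *Let $\varepsilon\le\Gamma$, $\delta\le1/N$ and*
$$t\ln N\le N^{\kappa/(c^2R)}.$$
*On one random topic, every $R$-round threshold protocol releases nothing with probability $1-o(1)$. Hence its expected recall is $o(1)$ on some dataset with at least $t$ frequent texts.*

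The full proof is in Appendix A. Privacy limits the first round that releases anything to about $t^2\ln N$ buckets. However, buckets that capture a diffuse topic capture a slightly tighter topic far more often. A round can therefore discover only topics that are slightly more diffuse than those already ruled out. In the parameter $s$, each round advances by $O(\ln(t\ln N)/\ln N)$, and the protocol must reach $s_0=\Theta(1/c^2)$.

### 6.2 Noisy Sums

**Theorem 7 (Lower bound for unlimited iterations).** *Let $t=\lfloor N^{\kappa/c^2}\rfloor$. There is a distribution on datasets of exactly $N$ unit vectors in which, in expectation, all but $O(N/t)$ texts are $(r,t)$-frequent. Under each of the following synthesizers, only $O(N/t)$ texts in expectation have an output within distance $cr$:*

1. *any noisy-sum synthesizer with $\mu^2\le\Gamma/\ln N$;*
2. *any DP-SGD synthesizer with $\sigma\ge1/2$, $q\le N^{-1/\Gamma}$ and $Tq^2/\sigma^2\le\Gamma/\ln N$.*

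The full proof is in Appendix B. The dataset consists of random topics and a small pool of unrelated texts, each repeated $O(\log N)$ times. We choose the multiplicities so that, under any adaptive queries, they act as continuous Gaussian noise. This noise hides the features that many topics share. The remaining features are nearly orthogonal on two texts of the same topic, so the transcript is almost independent of that topic's center.

A single nonadaptive query matches the order of this exponent.

**Proposition 8.** *In the setting of Theorem 1, one noisy histogram achieves expected recall $1-o(1)$ at $t=N^{O(1/c^2)}$.*

*Proof.* Put $b=cr/3$ and $L=\ell(1-r^2/b^2)^{-d/2}$, with $\ell$ as in Section 4.1. Draw Poisson centers in the ball of radius $1+b$ in $\mathbb R^d$, with $L$ expected centers per ball of radius $b$. Query the count of every such ball, scaled by $\mu/\sqrt{2L}$, ignoring points that lie in more than $2L$ balls. This has budget $\mu$.

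With probability $1-o(1)$, no text is ignored and there are $\exp(O(\ln^2N))$ centers. All counts then have error at most $E=O(\sqrt L\ln N/\mu)$ with probability $1-o(1)$. By the reflection argument of Theorem 5, with probability $1-o(1)$ every frequent text is within $b$ of a center whose ball holds $t/2$ texts.

Take $t=\lceil5E\rceil$. Among the centers with noisy count above $E$, output a maximal subset with pairwise distances above $2b$. Their balls are disjoint and nonempty, so there are at most $N$. Every frequent text is within $3b=cr$ of one. ∎

Theorem 7 and Proposition 8 prove the first part of Theorem 1. Theorems 4–6 prove the second.

## 7 Design Choices and Limitations

**Worst-case guarantees.** The hard topics are random, so a public language model cannot anticipate them. Our constants are not optimized, and the lower bounds give no useful numerical prediction at benchmark sizes.

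**Scope of the lower bounds.** Theorem 6 needs coherent buckets and release rules that depend only on counts. Theorem 7 covers full batches and polynomially small sampling rates. We do not prove it for the rates in between.

**Deployment.** We treat Step 3 as an ideal functionality that hides sub-threshold counts. An implementation that exposes padded counts, as in [1], would need its own leakage analysis. Each user belongs to $(N/\delta)^{O(1/c^2)}\ell^2$ buckets in expectation, and we have not optimized the time to find them.

**Inversion.** Theorem 5 concerns centroids. An inverter that moves each centroid by at most $\eta$ worsens the recall and protection radii by at most $\eta$. The lower bounds hold for every inverter.

## 8 Conclusion

We determined the order of the optimal frequency exponent for both designs. Iteration leaves the threshold of noisy sums at $N^{\Theta(1/c^2)}$. For sample-and-threshold, $R$ rounds divide the exponent by $\Theta(R)$, and this is optimal.

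## A Proof for Threshold Protocols

**Two standard inequalities.** If $S$ is a sum of independent Bernoulli variables with mean $\lambda$, the Chernoff bounds imply
$$\Pr[\sqrt S\ge\sqrt\lambda+a]\le e^{-a^2},\qquad\Pr[\sqrt S\le\sqrt\lambda-a]\le e^{-a^2}.\tag{3}$$

Write $T_\Delta f(v)=\mathbb E_{y\sim Q_{v,\Delta}}f(y)$. Hypercontractivity [22] states that $\|T_\Delta f\|_2\le\|f\|_{1+e^{-2\Delta}}$, with norms taken under $U$. For $\Delta\le1$, Hölder's inequality then gives
$$\|T_\Delta f\|_2\le U(\operatorname{supp}f)^{\Delta/3}\,\|f\|_2.\tag{4}$$

**Silent runs.** A round is *silent* if it releases nothing. Let $\mathcal F_j$ be the buckets announced in round $j$ after $j-1$ silent rounds. This family depends only on the coins, and it is the one announced on the empty dataset. For fixed coins, adding texts can only lower the probability that the first $j$ rounds are silent.

Write $\oplus$ for coordinatewise multiplication of signs. An *$s$-configuration* is a tuple $Y=(y_1,\dots,y_m)$ drawn as follows: fix offsets $z_1,\dots,z_m$, draw $v\sim U$, and draw $y_i\sim Q_{v\oplus z_i,s}$ independently. Define
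$$\zeta_j(s)=\max_{z_1,\dots,z_m}\Pr[\text{on input }Y\text{, something is released in the first }j\text{ rounds}].$$
An $(s+\Delta)$-configuration is a mixture of $s$-configurations, so $\zeta_j$ is nonincreasing.

Fix a round $j$, and put
$$\lambda(Y)=\sum_{B\in\mathcal F_j}p_B(|Y\cap B|),\qquad M=4m^2\ln N.$$
Call $Y$ *tame* if $\lambda(Y)\le M$, and *wild* otherwise. Let $S$ be the number of releases in round $j$.

**Lemma 9.** *For every $s$-configuration $Y$,*
$$\Pr[Y\text{ is wild}]\le\zeta_{j-1}(s)+O(m/N),\qquad\mathbb E[\lambda(Y)\mathbf 1\{Y\text{ is tame}\}]\le2M\zeta_j(s).$$

*Proof.* Fix the texts $Y$, let $Y_i$ be the first $i$ of them, and set $a=\sqrt{\ln N}$. Since $\lambda(\emptyset)=0$, the coins can make $Y$ wild only if there is a *jump* at some $i$, meaning
$$\sqrt{\lambda(Y_i)}>\sqrt{\lambda(Y_{i-1})}+2a.$$
Consider the transcript event that there is a jump at $i$, the first $j-1$ rounds are silent, and $\sqrt S\ge\sqrt{\lambda(Y_{i-1})}+a$. By (3), it has probability at most $1/N$ on input $Y_{i-1}$. By privacy, it has probability $O(1/N)$ on input $Y_i$.

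On input $Y_i$, the third condition holds with probability at least $1-1/N$ given the first two. So a jump at $i$ together with $j-1$ silent rounds has probability $O(1/N)$ on $Y_i$, and by monotonicity also on $Y$. Summing over $i$ and averaging over $Y$ proves the first claim.

Given the coins and $Y$, something is released by round $j$ with probability at least $1-e^{-\lambda(Y)}\ge\frac12\min\{1,\lambda(Y)\}$. This proves the second claim. ∎

**Lemma 10 (Progress in one round).** *Let $P=(m\ln N)^{12}$, and suppose that $P\le N^{1/4}$ and $\Delta\le1$. Then*
$$\zeta_j(s+\Delta)\le P\big(\zeta_{j-1}(s)+N^{-\Delta/12}\zeta_j(s)+N^{-1/2}\big).$$

*Proof.* Take a configuration $Y$ attaining $\zeta_j(s+\Delta)$. For $B\in\mathcal F_j$, define
$$x_B(v)=\max_iQ_{v\oplus z_i,s+\Delta}(B),\qquad x_0=\frac1{8e^\varepsilon mM}.$$
Call $B$ *large* if $U(B)>N^{-1/2}$. Otherwise call it *light* if $x_B(v)<x_0$, and *heavy* if $x_B(v)\ge x_0$.

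By Lemma 9 and (3), except with probability $2\zeta_{j-1}(s)+O(m/N)$, the first $j-1$ rounds are silent, $Y$ is tame and $S\le4M$. We bound the probability that these three conditions hold and a bucket of each type is released.

**Large buckets.** Suppose a uniform point $y$ lies in a large bucket. By (F2), an independent uniform point shares that bucket and is farther than $cr$ from $y$ with probability at least $N^{-1/2}/2$. Coherence therefore gives $\Pr[y\text{ lies in a large bucket}]\le2N^{-1/2}$. Every $y_i$ is marginally uniform and a released bucket is nonempty, so large buckets contribute at most $2mN^{-1/2}$.

**Light buckets.** Fix $v$, $Y$ and $i$. Consider the transcript event that the first $j-1$ rounds are silent, $S\le4M$, and round $j$ releases a light bucket containing $y_i$. Apply privacy to remove $y_i$ from the input.

Given $v$, the resulting transcript is independent of $y_i$. Its at most $4M$ released light buckets contain $y_i$ with probability at most $4Mx_0$, and they can do so only if something was released. By monotonicity, light buckets contribute at most
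$$m\big(4e^\varepsilon Mx_0\,\zeta_j(s+\Delta)+\delta\big)=\tfrac12\zeta_j(s+\Delta)+m\delta.$$

**Heavy buckets.** For fixed coins, let
$$F_B(v)=\mathbb E\big[p_B(|Y\cap B|)\,\mathbf 1\{Y\text{ is tame}\}\mid v\big].$$
Heavy buckets contribute at most $W=\mathbb E\sum_{B\text{ heavy}}F_B(v)$.

We compare $Y$ with a tighter topic. Draw $I$ uniformly from $\{1,\dots,m\}$, draw $w\sim Q_{v\oplus z_I,\Delta}$, and draw $y'_1,\dots,y'_m$ independently from $Q_{w,s}$. The hybrids
$$Y^i=(y'_1,\dots,y'_i,y_{i+1},\dots,y_m)$$
are all mixtures of $s$-configurations. Define $F_B^i$ like $F_B$, using $Y^i$ and conditioning on both $v$ and $w$. Then $F_B^0=F_B(v)$, and $F_B^m$ does not depend on $v$.

Call a heavy bucket *kept* if $x':=Q_{w,s}(B)\ge(1-1/m)x_B(v)$. When $I$ is the maximizing index, $x'\in[0,1]$ has mean $x_B(v)$. Hence, given $v$, each heavy bucket is kept with probability at least $x_0/m^2$.

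Condition on $v$, $w$ and the $m-1$ texts shared by $Y^{i-1}$ and $Y^i$. Let $f_B$ and $f'_B$ be the corresponding conditional versions of $F_B^{i-1}$ and $F_B^i$. Let $u$ be the conditional probability that $Y^i$ is wild. Note that $\sum_Bf_B\le M$.

Suppose that $B$ is kept and contains $n$ of the shared texts. The function
$$h(x)=(1-x)p_B(n)+x\,p_B(n+1)$$
is affine, nondecreasing and nonnegative on $[0,1]$. Thus $h(x')\ge(1-1/m)h(x_B(v))\ge(1-1/m)f_B$. Since $x'\ge x_0/2$, we also have
$$f'_B\ge h(x')-u\,p_B(n+1)\ge h(x')(1-2u/x_0).$$
Together these give
$$f_B\le\frac{f'_B}{1-1/m}+\frac{2uf_B}{x_0},$$
where the case $2u>x_0$ is trivial.

Average this inequality and iterate over $i$, using $(1-1/m)^{-m}\le4$. For every kept bucket we obtain $F_B(v)\le4G_B(w)+e_B$. Here
$$G_B(w)=F_B^m\,\mathbf 1\{Q_{w,s}(B)\ge x_0/2\},$$
and the nonnegative errors satisfy
$$\sum_Be_B\le\frac{8M}{x_0}\sum_i\Pr[Y^i\text{ is wild}\mid\text{coins},v,w].$$
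Since $\min\{F_B,4G_B\}\le2\sqrt{F_BG_B}$, every kept bucket satisfies
$$F_B(v)\le2\sqrt{F_B(v)G_B(w)}+e_B.\tag{5}$$

If $B$ is not large, Markov's inequality bounds the measure of the support of $G_B$ by $2N^{-1/2}/x_0\le N^{-1/4}$. Apply Cauchy–Schwarz and (4) to $\sqrt{G_B}$, for each value of $I$. This gives
$$\mathbb E_{v,w}\,2\sqrt{F_B(v)G_B(w)}\le N^{-\Delta/12}\big(\mathbb E_vF_B+\mathbb E_wG_B\big).$$
Now sum (5) over the kept buckets, take expectations, and use both parts of Lemma 9:
$$\frac{x_0}{m^2}\,W\le4MN^{-\Delta/12}\zeta_j(s)+\frac{8mM}{x_0}\big(\zeta_{j-1}(s)+O(m/N)\big).$$

Add the contributions and move $\frac12\zeta_j(s+\Delta)$ to the left. All coefficients are $O(m^{12}\ln^3N)$, and hence at most $P$. ∎

**Proof of Theorem 6.** Set $\Delta=s_0/(4R)$. For small enough $\kappa$, the hypothesis gives $P\le N^{s_0/(144R)}$. Consequently $N^{-\Delta/12}\le P^{-3}$ and $N^{-1/2}\le P^{-4R-2}$.

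We claim that $\zeta_j(i\Delta)\le P^{3j-i}$ for $0\le i\le4R$ and $0\le j\le R$. This is immediate when $i=0$ or $j=0$. Otherwise, by induction on $i$, each of the three terms in Lemma 10 is at most $P^{3j-i-1}$, and $P\ge3$.

Thus $\zeta_R(s_0)\le P^{-R}=o(1)$. A random topic is an $s_0$-configuration, so with probability $1-o(1)$ nothing is released. The output then equals the output on the empty dataset, which is independent of $v$. Facts (F1) and (F2) give the statement about recall. ∎

## B Proof for Noisy Sums

### B.1 Hiding One Topic

Let $n=\lfloor N^\gamma\rfloor$ for a constant $\gamma\in(0,1)$ chosen later. Put $\varsigma^2=\ln n$ and $w_0=\lceil2\ln n\rceil$. Fix a noisy-sum synthesizer, together with its coins, whose budget $\nu$ satisfies
$$\nu^2\le\frac1{100\ln n}.$$

The *pool* consists of independent uniform points $\Omega=(\omega_1,\dots,\omega_n)$ with multiplicities $w_0+\xi_i$. The $\xi_i$ are independent discrete Gaussians, with mass proportional to $e^{-\xi^2/(2\varsigma^2)}$ on $\mathbb Z$. Noisy sums are defined for negative and real multiplicities too, and we allow them in this subsection.

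An answer sequence $a\in\mathbb R^T$ determines all the queries. Write $\Phi(x)=(\varphi_1(x),\dots,\varphi_T(x))$, and let $A$ be the matrix with columns $\Phi(\omega_i)$. Both depend on $a$. Extend $\Phi$ linearly to weighted sets of texts. If the input is the pool together with a weighted set $Y$, the density of $a$ is
$$\phi_T\big(a-A(w_0\mathbf 1+\xi)-\Phi(Y)\big),\tag{6}$$
where $\phi_T$ is the standard Gaussian density.

**Lemma 11 (Smoothing).** *For all $\Omega$ and $Y$, replacing $\xi$ by $\mathcal N(0,\varsigma^2I_n)$ changes the law of $a$ by $O(n^{-8})$ in total variation.*

*Proof.* Fix $a$, which fixes $A$. Multiplying (6) by $e^{-\|\xi\|^2/(2\varsigma^2)}$ gives a Gaussian function of $\xi$ with precision matrix $\varsigma^{-2}I+A^\top A$. The diagonal entries of this matrix are at most $2/\ln n$.

By Poisson summation, a one-dimensional Gaussian function of precision $p\le2/\ln n$ has an integer sum equal to its integral up to relative error
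$$2\sum_{i\ge1}e^{-2\pi^2i^2/p}=O(n^{-9}).$$
Replace sums by integrals one coordinate at a time. Each integration passes to a Schur complement, which cannot increase the diagonal entries. The same estimate applies to the normalizing constant. The two densities therefore agree at every $a$ within a factor $1\pm O(n^{-8})$. ∎

**Likelihood ratios.** From now on $\xi$ is continuous. Let $\mathbb E_0$ refer to the run on the pool alone. Integrating $\xi$ out of (6) at fixed $a$ gives the Gaussian density formula with covariance $\Sigma=I+\varsigma^2AA^\top$. Adding $Y$ therefore multiplies the density of $(\Omega,a)$ by
$$\Lambda(Y)=\exp\big(h(Y)-\tfrac12K(Y,Y)\big),\qquad K(x,y)=\Phi(x)^\top\Sigma^{-1}\Phi(y).$$
Here $h$ is linear in $Y$, and $K$ is extended bilinearly. The kernel $K$ is positive semidefinite, and $|K(x,y)|\le\nu^2$. Since $\Lambda$ is a ratio of probability densities,
$$\mathbb E_0\Lambda(Y)=1\quad\text{for every fixed weighted set }Y.\tag{7}$$

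**Lemma 12 (Unrelated texts).** *For independent $y,y'\sim U$, we have $\mathbb E_0|K(y,y')|\le n^{-1/4}$.*

*Proof.* Add $y,y'$ to the pool with independent weights $w,w'\sim\mathcal N(w_0,\varsigma^2)$, and call this weighted pair $Y$. The enlarged run has density $\Lambda(Y)$ relative to the original one. Let $K^+$ be the kernel defined from the enlarged pool.

The matrix of $K^+$ on the $n+2$ pool points has eigenvalues in $[0,\varsigma^{-2}]$ and trace at most $(n+2)\nu^2$. Its squared entries thus sum to at most $(n+2)\nu^2/\varsigma^2$. The pool points are exchangeable in the enlarged run, so
$$\mathbb E_0[\Lambda(Y)K^+(y,y')^2]\le\frac{\nu^2}{\varsigma^2(n+1)}.$$

Let $G$ be the $2\times2$ matrix of $K$ on $y,y'$. By the Woodbury identity, the corresponding matrix of $K^+$ is $G(I+\varsigma^2G)^{-1}$. Hence
$$K(y,y')=\det(I+\varsigma^2G)\,K^+(y,y').$$
The determinant is at most $4$, so $\mathbb E_0[\Lambda(Y)K(y,y')^2]\le1/n$.

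Next, $\Lambda(Y)^{-1}=\Lambda(-Y)e^{K(Y,Y)}$. By (7) and a Gaussian integral,
$$\mathbb E_0\Lambda(Y)^{-1}\le\mathbb Ee^{2\nu^2(w^2+w'^2)}=\frac{\exp\big(4\nu^2w_0^2/(1-4\nu^2\varsigma^2)\big)}{1-4\nu^2\varsigma^2}\le n^{1/2}.$$
Cauchy–Schwarz completes the proof. ∎

**Lemma 13 (Texts of one topic).** *For two texts $y,y'$ of a random topic drawn independently of the run,*
$$\eta^2:=\mathbb E_0K(y,y')^2\le N^{-\Omega(1/c^2)}.$$

*Proof.* We use the log-convexity argument of [18]. For fixed $y,y'$, put $k(y,y')=\mathbb E_0K(y,y')^2$. This kernel is positive semidefinite by the Schur product theorem, and takes values in $[0,1]$.

Let $\Psi(s)=\mathbb Ek(y,y')$ for $y\sim U$ and $y'\sim Q_{y,s}$. Expanding in the characters $\chi_J$ of the cube gives
$$\Psi(s)=\sum_{J\subseteq[d]}e^{-s|J|}\,\mathbb E_{U\times U}[k(y,y')\chi_J(y)\chi_J(y')].$$
The coefficients are nonnegative and sum to $\Psi(0)\le1$. Hölder's inequality gives $\Psi(\theta s)\le\Psi(s)^\theta$ for $0\le\theta\le1$.

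Choose $s_1$ with $de^{-2s_1}=(\ln n)/8$, so that $1\le s_1=O(1)$. At $s_1$, the density of the pair relative to $U\times U$ has second moment $(1+e^{-2s_1})^d\le n^{1/8}$. By Cauchy–Schwarz and Lemma 12, $\Psi(s_1)\le n^{-1/8}n^{1/16}=n^{-1/16}$. Therefore
$$\eta^2=\Psi(2s_0)\le n^{-s_0/(8s_1)}.\qquad\text{∎}$$

**Lemma 14 (A whole topic).** *Adding a random topic of $m$ texts to the pool changes the joint law of $(v,\Omega,a)$ by $O(m\sqrt\eta+m^2\eta)$ in total variation.*

*Proof.* Put $\psi(y)=\Lambda(\{y\})$. With $y,y'$ independent from $Q_{v,s_0}$, define
$$Z=\mathbb E_y\psi(y),\qquad J=\mathbb E_{y,y'}\big[\psi(y)\psi(y')\,|K(y,y')|\big].$$
We have $(\psi(y)\psi(y'))^2\le e^{6\nu^2}\Lambda(\{y,y,y',y'\})$. By (7) and Cauchy–Schwarz, $\mathbb E_0J\le2\eta$.

Equation (7) also gives $\mathbb E_0Z=1$ and $\mathbb E_0[\psi(y)\psi(y')e^{-K(y,y')}]=1$. Hence
$$\mathbb E_0(Z-1)^2=\mathbb E_0\big[\psi(y)\psi(y')(1-e^{-K(y,y')})\big]\le\mathbb E_0J\le2\eta.$$

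The likelihood ratio of the two joint laws is
$$L=\mathbb E_{y_1,\dots,y_m}\Big[\prod_i\psi(y_i)\,\exp\Big(-\sum_{i<i'}K(y_i,y_{i'})\Big)\Big]\ge Z^m-\binom m2Z^{m-2}J.$$
If $|Z-1|\le1/m$, this gives $(1-L)_+\le m|Z-1|+2m^2J$. Otherwise the same bound holds trivially. The total variation distance equals $\mathbb E_0(1-L)_+$, and the lemma follows. ∎

### B.2 Removing Subsampling

**Lemma 15.** *Suppose that $\sigma\ge1/2$, $Tq^2/\sigma^2\le\mu^2\le1$ and $q\le\mu^2$. Every DP-SGD synthesizer with these parameters can be simulated by a noisy-sum synthesizer of budget $C_4\mu$, where $C_4\ge1$ is absolute. On any dataset of $n'$ texts, the total variation error is $O(qn'^5)$.*

*Proof.* We may assume that $qn'\le1/2$. Replace every batch of size above $\max\{2,\sigma\}$ by an empty batch. This matters only if $\sigma<n'$, and then it costs at most $T(qn')^3\le qn'^5$ in total variation.

Consider one step with function $f$. Take all densities and norms relative to $\mathcal G=\mathcal N(0,\sigma^2I)$. Let $1+u_S$ be the density of the answer on a batch $S$. For retained batches $|S|/\sigma\le4$, so $\|u_S\|_4=O(|S|/\sigma)$.

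Put $V=q\sum_{x\in X}u_{\{x\}}$. Each singleton batch has probability $q+O(q^2n')$, and $\mathbb E[|S|\mathbf 1\{|S|\ge2\}]\le(qn')^2$. The density $P$ of the step therefore satisfies
$$\|P-1-V\|_2=O(q^2n'^2/\sigma).$$
Also $P\ge1/2$, because the batch is empty with probability at least $1/2$.

The simulator draws $z,z'\sim\mathcal G$ and asks one noisy-sum query,
$$\varphi(x)=\sqrt{\pi/2}\;q\,\big(u_{\{x\}}(z)-u_{\{x\}}(z')\big).$$
It returns $z$ if the answer is positive, and $z'$ otherwise. With $F$ the standard normal distribution function, the returned value has density
$$P'(z)=2\,\mathbb E_{z'}F\big(\sqrt{\pi/2}\,(V(z)-V(z'))\big).$$
Now $2F(\sqrt{\pi/2}\,x)=1+x+O(x^2)$, and $V$ has mean zero. So $\|P'-1-V\|_2=O(\|V\|_4^2)=O(q^2n'^2/\sigma^2)$. It follows that
$$\mathrm{KL}(P'\,\|\,P)\le2\|P'-P\|_2^2=O(q^4n'^4/\sigma^2).$$
The chain rule and Pinsker's inequality bound the error over all steps by $O(qn'^2)$.

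It remains to enforce the budget. Given the past, $\varphi(x)^2$ has mean $O(q^2/\sigma^2)$ and second moment $O(q^4/\sigma^4)$. By Chebyshev's inequality for the resulting martingale, $\sum_j\varphi_j(x)^2$ exceeds $C_4^2\mu^2$ with probability $O(q^2/\mu^2)=O(q)$.

Set $\varphi_j(x)=0$ whenever it would take $x$ over that limit. The budget then always holds. With probability $1-O(qn')$, no text in the dataset is affected. ∎

### B.3 Proof of Theorem 7

Put $\mu^2=\Gamma/\ln N$ and $\gamma=1/(400C_4^2\Gamma)$. Choose $\kappa$ small enough that $t\le n$, $N^{-1/(24c^2)}\le1/t$, and Lemma 13 gives $\sqrt\eta\le t^{-2}$.

**The dataset.** Draw the discrete pool. If some $|\xi_i|$ exceeds $w_0$, reset $\xi$ to zero. The discrete Gaussian satisfies $\Pr[|\xi_i|>w_0]\le2e^{-w_0^2/(2\varsigma^2)}$ [23], so the reset has probability at most $2/n$.

Add $\lfloor(N-2w_0n)/m\rfloor$ independent random topics. Fill the remaining places with copies of a fixed cube point $x^*$. At most $2w_0n+m=O(N/t)$ texts lie outside the topics. By (F1), all but $O(N/t)$ texts are frequent in expectation.

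**Reduction to one topic.** Fix one topic, with center $v$, and condition on all the others. Their contributions can be computed inside the synthesizer. What remains is a synthesizer of the same type, run on a fixed number $n'\le2w_0n+2m\le n^2$ of texts. In the DP-SGD case, apply Lemma 15, at a cost of $O(qn^{10})=O(1/n)$.

Since $n'$ is fixed, we may replace each query $\varphi$ by $\varphi-\varphi(x^*)$ and add $n'\varphi(x^*)$ to its answer. The copies of $x^*$ then contribute nothing. The budget becomes at most $\nu=2C_4\mu$, and our choice of $\gamma$ gives $\nu^2\le1/(100\ln n)$.

**Recall.** By Lemmas 11 and 14, the joint law of $v$ and the output is within total variation distance $O(1/t)$ of a law in which they are independent. By (F2), the output recalls a typical text of this topic with probability $O(1/t)$.

Summing over the topics, and adding the atypical texts and the texts outside the topics, shows that $O(N/t)$ texts are recalled in expectation. ∎
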